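\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm,bm}

\title{The Exact Distribution of the Solution to a Constrained Tropical Optimisation Problem with Random Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\maketitle

\begin{abstract}
We consider the tropical optimisation problem of minimising the maximum flow time in a project under precedence constraints, and ask how its solution is distributed when the data are random. We first prove a replacement principle for random monotone inequalities. It shows that, whenever the rows of the data are independent, the minimum is distributed as the value of a chance-constrained problem whose confidence levels are drawn uniformly at random. For independent Gumbel time lags with a common dispersion and arbitrary locations, the tropical problem turns into one of ordinary linear algebra: the minimum is distributed exactly as a Perron root, on every network and in every dimension. We then find the joint density of the minimum, the critical cycle and the earliest optimal schedule. The method extends to two-sided constraints and gives the exact law of the value for a family of random mean payoff games. Particular cases and two-dimensional examples illustrate the results.
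\end{abstract}

\section{Introduction}

Tropical mathematics, in which the maximum takes the place of addition, provides closed-form solutions to many problems in operations research \cite{Baccelli,Butkovic}. One of them is to minimise the maximum flow time of the activities in a project, subject to precedence constraints and release dates. Krivulin \cite{Krivulin} solved this problem completely. He expressed the minimum through traces of products of two given matrices $\bm{A}$ and $\bm{C}$, and described all solutions by one Kleene star.

Time lags often vary from one run of a project to the next. It is then natural to ask how likely the constraints are to be consistent, and how the minimum and the earliest optimal schedule are distributed. In stochastic programming, such questions form the distribution problem \cite{Prekopa}. The closed-form solution does not answer them, because it is a maximum over exponentially many overlapping cycles.

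In this paper, we give exact answers. Suppose that, in multiplicative notation, the entries of $\bm{A}$ and $\bm{C}$ are independent Fr\'echet variables whose scales form arbitrary nonnegative matrices $\bm{P}$ and $\bm{Q}$. Let $\bm{E}$ be a diagonal matrix of independent standard exponential variables. We prove that the minimum has the same law as
$$
\rho\bigl((\bm{E}-\bm{Q})^{-1}\bm{P}\bigr),
$$
where the spectral radius, the inverse and the product are those of \emph{ordinary} linear algebra. Inconsistent constraints correspond to the event $\rho(\bm{E}^{-1}\bm{Q})\geq1$. The identity holds for every order of the matrices, and involves no limit.

The acyclic prototype of this correspondence is an identity due to Comets and recorded by Corwin \cite{Corwin}, who asked in which directions it can be generalised. Its proof is an induction along the network, which fails in the presence of a cycle. In our problem, the minimum is determined by the cycles alone. We start from the parametrised inequality of \cite{Krivulin} and replace its rows, one at a time, by threshold conditions. This argument works for arbitrary distributions of the rows and also for two-sided constraints.

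The paper is organised as follows. Section~2 reviews earlier work, and Section~3 fixes the notation. The replacement principle is proved in Section~4. Section~5 applies it to the optimisation problem, finds the laws of the optimal solutions, and concludes with particular cases and examples.

\section{Tropical problems with random data}

We divide the known results according to whether the underlying network has cycles.

\subsection{Acyclic networks}

The distribution of the duration of a project with independent activity times is \#P-hard to compute in general \cite{Hagstrom}. For exponential times, it can be obtained from a Markov chain on the cuts of the network \cite{Kulkarni}.

The Gumbel law has a special place, because a maximum of independent Gumbel variables with a common dispersion is again a Gumbel variable. This fact makes tropical products of independent Gumbel matrices exactly solvable \cite{Brunet,CQR}. It also underlies the identity of Comets \cite{Corwin}, by which last passage times on the square lattice with Gumbel edge weights have the law of the free energies of a log-gamma polymer. In these models, each new variable is independent of those it is combined with. One can then generate the solution node by node from uniform variables, as in the transformation of Rosenblatt \cite{Rosenblatt}.

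\subsection{Networks with cycles}

Without constraints, our minimum is the tropical spectral radius, that is, an extremal cycle mean. Mathieu and Wilson \cite{Mathieu} and Ding, Sun and Wilson \cite{Ding} studied the minimum cycle mean in a complete graph with independent standard exponential weights. Their results are asymptotic in the number of nodes.

Two-sided tropical inequalities are equivalent to mean payoff games \cite{Akian}. Random instances have been examined for the running time of algorithms \cite{Allamigeon,Loff}. For ordinary matrix games with symmetrically distributed entries, Cover \cite{Cover} found the probability that the value is positive.

The idea of exchanging random arcs for one random threshold at each node is known for the spread of epidemics and of influence \cite{Sellke,Kempe}, where each node ends in one of two states. Theorem~\ref{T-replace} below is a counterpart for real-valued inequalities, in which a cycle can destroy solvability. To our knowledge, exact laws on general networks have not been obtained before, either for the constrained problem or for the tropical eigenvalue and eigenvector.

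\section{Preliminary definitions and results}

\subsection{Idempotent semifield and matrix algebra}

We work in the semifield $\mathbb{R}_{\max,\times}$ of nonnegative numbers, with addition $\oplus=\max$ and the usual multiplication. Taking logarithms turns it into $\mathbb{R}_{\max,+}$. A vector is regular if all its components are positive. Inequalities between vectors are component-wise.

Both kinds of matrix product appear below. The tropical product is always written with the sign $\otimes$, so that $\{\bm{A}\otimes\bm{x}\}_{i}=\max_{j}a_{ij}x_{j}$. Juxtaposition, inverse matrices, determinants and the spectral radius $\rho$ have their ordinary meaning. A vector of ones is denoted by $\bm{1}$, and a matrix of ones by $\bm{J}$. For a regular vector $\bm{x}$, the row of reciprocals is $\bm{x}^{-}$.

For a matrix $\bm{S}$ of order $n$, put $\tr\bm{S}=\max_{i}s_{ii}$ and
$$
\Tr(\bm{S})=\tr\bm{S}\oplus\cdots\oplus\tr\bm{S}^{\otimes n},
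\qquad
\bm{S}^{\ast}=\bm{I}\oplus\bm{S}\oplus\cdots\oplus\bm{S}^{\otimes(n-1)}.
$$
Cycles are directed and simple, and include loops. The weight of a cycle is the product of the weights of its arcs. Thus, $\Tr(\bm{S})\leq1$ means that no cycle in the graph of $\bm{S}$ has weight above one.

\begin{lemma}[{\cite[Theorem~2]{Krivulin}}]\label{L-K}
The inequality $\bm{S}\otimes\bm{x}\oplus\bm{g}\leq\bm{x}$ has a regular solution if and only if $\Tr(\bm{S})\leq1$. Its regular solutions are then the vectors $\bm{S}^{\ast}\otimes\bm{u}$ with regular $\bm{u}\geq\bm{g}$.
\end{lemma}

If $\bm{S}$ is irreducible and its largest cycle weight is one, then $\bm{S}\otimes\bm{v}=\bm{v}$ has a regular solution. This eigenvector is unique up to a factor when only one cycle has weight one \cite{Baccelli,Butkovic}. We also use the standard facts of Perron--Frobenius theory \cite{Berman}.

\subsection{Random matrices}

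An exponential variable always has mean one, and a uniform variable is uniform on $(0,1)$. A Fr\'echet variable with scale $\omega\geq0$ is $\omega/\xi$, where $\xi$ is exponential. It satisfies
\begin{equation}\label{E-Frechet}
\Pr(\omega/\xi\leq y)=e^{-\omega/y},
\qquad y>0.
\end{equation}
Its logarithm is a Gumbel variable with location $\ln\omega$, and the scale $\omega=0$ gives the tropical zero. A Fr\'echet matrix or vector has independent Fr\'echet entries, and is specified by the matrix or vector of their scales. Equality in law is denoted by $\overset{d}{=}$.

\section{Solvability of random inequalities}

Let $X=(0,\infty)^{d}$. We say that a closed subset $R$ of $X$ has \emph{type $i$} if
$$
\bm{x}\in R,\quad\bm{z}\in X,\quad\bm{z}/z_{i}\leq\bm{x}/x_{i}
\qquad\text{imply}\qquad
\bm{z}\in R.
$$
The basic example is the solution set of an inequality
\begin{equation}\label{I-f}
f(\bm{x})\leq x_{i},
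\end{equation}
where $f$ is continuous, nondecreasing and homogeneous of degree one.

A set of any type is closed under multiplication by positive scalars. It is also closed under the component-wise minimum. Indeed, if $\bm{x},\bm{y}\in R$ and, say, $x_{i}\leq y_{i}$, then $\bm{z}=\min(\bm{x},\bm{y})$ satisfies $z_{i}=x_{i}$ and $\bm{z}\leq\bm{x}$.

As usual, a random closed set $R$ is one for which $\{R\cap K\neq\emptyset\}$ is an event for every compact $K$. The existence of a common point of finitely many such sets is then an event. To see this, fix for every $k$ a finite cover of $K$ by compact subsets of diameter at most $1/k$. The sets have a common point in $K$ exactly when, for every $k$, they all meet the same member of the cover. It remains to exhaust $X$ by a sequence of compact sets.

We start with one random set.

\begin{proposition}\label{P-sup}
Let $G$ be a nonempty closed subset of $X$ that is closed under positive scalar multiples and component-wise minima. If $R$ is a random closed set of type $i$, then
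$$
\Pr(R\cap G\neq\emptyset)=\sup_{\bm{x}\in G}\Pr(\bm{x}\in R).
$$
\end{proposition}
\begin{proof}
For all large $k$, the set $G_{k}=\{\bm{x}\in G:\ x_{i}=1,\ \bm{x}\geq k^{-1}\bm{1}\}$ is nonempty. It is closed in $\mathbb{R}^{d}$, bounded below and closed under minima, and so it has a least element $\bm{x}^{k}$. Since $\bm{x}^{k+1}\leq\bm{x}^{k}$ and $R$ has type $i$, the events $\{\bm{x}^{k}\in R\}$ increase with $k$.

Any point of $R\cap G$ has a multiple that lies in some $G_{k}$, which forces $\bm{x}^{k}\in R$. The union of the above events is therefore $\{R\cap G\neq\emptyset\}$, and its probability is $\lim_{k}\Pr(\bm{x}^{k}\in R)$. This limit does not exceed the supremum. The opposite inequality is obvious.
\end{proof}

We can now state the replacement principle.

\begin{theorem}\label{T-replace}
Let $R_{1},\ldots,R_{m}$ be independent random closed subsets of $X$, each of a fixed type. Put $F_{k}(\bm{x})=\Pr(\bm{x}\in R_{k})$, and let $U_{1},\ldots,U_{m}$ be independent uniform variables. Then
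$$
\Pr(R_{1}\cap\cdots\cap R_{m}\neq\emptyset)
=
\Pr\bigl(\text{some $\bm{x}\in X$ has $F_{k}(\bm{x})\geq U_{k}$ for all $k$}\bigr).
$$
\end{theorem}
\begin{proof}
Take the variables $U_{k}$ independent of the sets, and define
$$
R_{k}^{\prime}=\{\bm{x}\in X:\ F_{k}(\bm{x})\geq U_{k}\}.
$$
Since $R_{k}$ is closed, Fatou's lemma shows that $F_{k}$ is upper semicontinuous. Hence $R_{k}^{\prime}$ is a random closed set. If $R_{k}$ has type $i$ and $\bm{z}/z_{i}\leq\bm{x}/x_{i}$, then $F_{k}(\bm{z})\geq F_{k}(\bm{x})$, and so $R_{k}^{\prime}$ has the same type. Moreover, $\Pr(\bm{x}\in R_{k}^{\prime})=F_{k}(\bm{x})$.

Fix $k$, and condition on $R_{1}^{\prime},\ldots,R_{k-1}^{\prime},R_{k+1},\ldots,R_{m}$. Their intersection $G$ is either empty or satisfies the conditions of Proposition~\ref{P-sup}. In both cases, $R_{k}$ and $R_{k}^{\prime}$ meet $G$ with the same conditional probability. The replacement of $R_{k}$ by $R_{k}^{\prime}$ thus preserves the probability of a common point. Making these replacements for $k=1,\ldots,m$ completes the proof.
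\end{proof}

\section{A constrained optimisation problem with random data}

\subsection{A project scheduling problem}

In the model of \cite{Krivulin}, a project has $n$ activities. We record every time and time lag by its exponential, and denote the start of activity $i$ by $x_{i}$. The start-to-finish lags form a matrix $\bm{A}$, and the activities finish at $\bm{A}\otimes\bm{x}$. The start-to-start lags form a matrix $\bm{C}$, and the release dates a vector $\bm{g}$. A schedule with the least maximum flow time is a regular solution to the problem
\begin{equation}\label{P-main}
\begin{aligned}
&\text{minimise}&&\bm{x}^{-}\otimes\bm{A}\otimes\bm{x},\\
&\text{subject to}&&\bm{C}\otimes\bm{x}\oplus\bm{g}\leq\bm{x}.
\end{aligned}
\end{equation}

Let $\theta$ be the infimum in \eqref{P-main}, with $\theta=\infty$ if there is no regular feasible vector. For $t>0$, the feasible vectors with objective value at most $t$ are the regular solutions of
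\begin{equation}\label{I-t}
(t^{-1}\bm{A}\oplus\bm{C})\otimes\bm{x}\oplus\bm{g}\leq\bm{x}.
\end{equation}
By Lemma~\ref{L-K} and the continuity of $\Tr$, such solutions exist if and only if $\theta\leq t$. Their component-wise infimum is then
$$
\bm{x}(t)=(t^{-1}\bm{A}\oplus\bm{C})^{\ast}\otimes\bm{g}.
$$
When $0<\theta<\infty$ and $\bm{g}$ is regular, $\bm{x}(\theta)$ is the earliest optimal schedule, which is called the minimal solution in \cite{Krivulin}.

From now on, the data are random, and the schedule is chosen after they have been observed.

\subsection{A general representation}

Assume only that the $n$ rows of the block matrix $(\bm{A},\bm{C},\bm{g})$ are independent. The entries in one row may be dependent, discrete or constant. The probability that a fixed schedule satisfies row $i$ of \eqref{I-t} is
$$
F_{i}(t,\bm{x})=\Pr\Bigl(\max_{j}(t^{-1}a_{ij}\oplus c_{ij})x_{j}\oplus g_{i}\leq x_{i}\Bigr).
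$$
Draw independent uniform confidence levels $U_{1},\ldots,U_{n}$, and consider the chance-constrained problem in $t>0$ and regular $\bm{x}$:
\begin{equation}\label{P-chance}
\begin{aligned}
&\text{minimise}&&t,\\
&\text{subject to}&&F_{i}(t,\bm{x})\geq U_{i},\quad i=1,\ldots,n.
\end{aligned}
\end{equation}

\begin{theorem}\label{T-general}
If the rows of $(\bm{A},\bm{C},\bm{g})$ are independent, then:
\begin{enumerate}
\item For every $t>0$ and $\bm{h}\in(0,\infty]^{n}$, inequality \eqref{I-t} and the constraints of \eqref{P-chance} have a regular solution $\bm{x}\leq\bm{h}$ with the same probability.
\item The infimum $\widehat\theta$ in \eqref{P-chance} has the same law as $\theta$.
\end{enumerate}
\end{theorem}
\begin{proof}
Add a coordinate $x_{0}>0$, and consider the inequalities
$$
\max_{1\leq j\leq n}x_{j}/h_{j}\leq x_{0},
\qquad
\max_{1\leq j\leq n}(t^{-1}a_{ij}\oplus c_{ij})x_{j}\oplus g_{i}x_{0}\leq x_{i},
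\quad i=1,\ldots,n.
$$
They are independent and have the form \eqref{I-f}. The first is not random, and so it is unchanged by the replacement in Theorem~\ref{T-replace}. Applying that theorem and scaling to $x_{0}=1$ gives the first statement.

With all $h_{j}=\infty$, it follows that $\Pr(\widehat\theta<t)\leq\Pr(\theta\leq t)\leq\Pr(\widehat\theta\leq t)$ for all $t>0$. The two distribution functions are right-continuous, and hence equal.
\end{proof}

As a first application, we bound what can be gained by observing the data before choosing the schedule. The bound is similar in form to the scenario bound of \cite{Campi}.

\begin{corollary}
Under the conditions of Theorem~\ref{T-general}, let $\pi$ be the supremum, over fixed regular $\bm{x}$, of the probability that $\bm{x}$ satisfies \eqref{I-t}. Then
$$
\pi\leq\Pr(\theta\leq t)\leq\pi\sum_{k=0}^{n-1}\frac{\ln^{k}(1/\pi)}{k!},
$$
where the right side is zero if $\pi=0$. The upper bound is attained for every $n$ and every $\pi\in(0,1]$.
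\end{corollary}
\begin{proof}
The lower bound is clear. If the constraints of \eqref{P-chance} hold at $(t,\bm{x})$, then $U_{1}\cdots U_{n}\leq\prod_{i}F_{i}(t,\bm{x})\leq\pi$. The upper bound is the probability that $U_{1}\cdots U_{n}\leq\pi$.

For equality, let the only nonzero data be independent uniform entries $a_{12},a_{23},\ldots,a_{n1}$. Then $\theta^{n}$ is their product, and $\pi=t^{n}$ for $t\leq1$.
\end{proof}

\subsection{The main result}

In the rest of the paper, $\bm{A}$, $\bm{C}$ and $\bm{g}$ are independent and Fr\'echet, with arbitrary nonnegative scales $\bm{P}$, $\bm{Q}$ and $\bm{r}$. In ordinary units, the lags and release dates are thus Gumbel variables with a common dispersion. Let $E_{1},\ldots,E_{n}$ be independent exponential variables, and put
$$
\bm{E}=\diag(E_{1},\ldots,E_{n}),
\qquad
\bm{W}_{t}=t^{-1}\bm{P}+\bm{Q}.
$$

\begin{theorem}\label{T-main}
Define
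\begin{equation}\label{E-theta}
\widehat\theta=
\begin{cases}
\rho\bigl((\bm{E}-\bm{Q})^{-1}\bm{P}\bigr),&\text{if $\rho(\bm{E}^{-1}\bm{Q})<1$},\\
\infty,&\text{otherwise}.
\end{cases}
\end{equation}
Then $\theta\overset{d}{=}\widehat\theta$. Moreover, for every $t>0$ and every regular vector $\bm{h}$,
\begin{equation}\label{E-xt}
\Pr\bigl(\theta\leq t,\ \bm{x}(t)\leq\bm{h}\bigr)
=
\Pr\bigl(\widehat\theta<t,\ (\bm{E}-\bm{W}_{t})^{-1}\bm{r}\leq\bm{h}\bigr).
\end{equation}
\end{theorem}
\begin{proof}
By \eqref{E-Frechet}, we have $F_{i}(t,\bm{x})=\exp(-\{\bm{W}_{t}\bm{x}+\bm{r}\}_{i}/x_{i})$. With $U_{i}=e^{-E_{i}}$, the constraints of \eqref{P-chance} become the ordinary linear inequality
\begin{equation}\label{I-linear}
\bm{W}_{t}\bm{x}+\bm{r}\leq\bm{E}\bm{x}.
\end{equation}

If \eqref{I-linear} has a regular solution, then $\rho(\bm{E}^{-1}\bm{W}_{t})\leq1$. Equality has probability zero, because it holds for at most one point $(E_{1},\ldots,E_{n})$ on each ray from the origin. If $\rho(\bm{E}^{-1}\bm{W}_{t})<1$, then the Neumann series shows that $(\bm{E}-\bm{W}_{t})^{-1}$ is nonnegative with a positive diagonal. The solutions of \eqref{I-linear} are then the vectors $(\bm{E}-\bm{W}_{t})^{-1}\bm{u}$ with $\bm{u}\geq\bm{r}$. In this case, regular solutions exist, and their infimum is $(\bm{E}-\bm{W}_{t})^{-1}\bm{r}$.

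Next, we check that $\rho(\bm{E}^{-1}\bm{W}_{t})<1$ if and only if $\widehat\theta<t$. Either condition implies that $\rho(\bm{E}^{-1}\bm{Q})<1$, so that $\bm{G}=(\bm{E}-\bm{Q})^{-1}$ is nonnegative and $\bm{G}\bm{1}$ is regular. Consider the equivalent equations
$$
\bm{x}-\bm{E}^{-1}\bm{W}_{t}\bm{x}=\bm{E}^{-1}\bm{1},
\qquad
\bm{x}-t^{-1}\bm{G}\bm{P}\bm{x}=\bm{G}\bm{1}.
$$
The first has a regular solution exactly when $\rho(\bm{E}^{-1}\bm{W}_{t})<1$, and the second exactly when $\rho(\bm{G}\bm{P})<t$. This proves the claim.

Theorem~\ref{T-general} now yields
\begin{equation}\label{E-cdf}
\Pr(\theta\leq t)=\Pr\bigl(\rho(\bm{E}^{-1}\bm{W}_{t})<1\bigr)=\Pr(\widehat\theta<t),
\qquad t>0,
\end{equation}
and hence $\theta\overset{d}{=}\widehat\theta$.

For both \eqref{I-t} and \eqref{I-linear}, the regular solutions are closed under minima. Their infimum is therefore at most $\bm{h}$ exactly when, for every $\varepsilon>0$, one of them is at most $(1+\varepsilon)\bm{h}$. We apply Theorem~\ref{T-general} to $(1+\varepsilon)\bm{h}$ and let $\varepsilon\to0$ to obtain \eqref{E-xt}.
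\end{proof}

For the directed square lattice with one source, \eqref{E-xt} is the identity of Comets \cite{Corwin}. The theorem also lets us transfer results on the Perron root to the tropical problem. For instance, symmetrising the scales makes the minimum stochastically larger.

\begin{corollary}
Replace $\bm{P}$ and $\bm{Q}$ by $(1-s)\bm{P}+s\bm{P}^{T}$ and $(1-s)\bm{Q}+s\bm{Q}^{T}$. Then, for every $t>0$, the probability $\Pr(\theta\leq t)$ is nonincreasing in $s\in[0,1/2]$.
\end{corollary}
\begin{proof}
Levinger's theorem states that $\rho((1-s)\bm{S}+s\bm{S}^{T})$ is nondecreasing on $[0,1/2]$ for every nonnegative $\bm{S}$ (see \cite{Bapat}). Apply it to $\bm{S}=\bm{E}^{-1/2}\bm{W}_{t}\bm{E}^{-1/2}$, and use \eqref{E-cdf}.
\end{proof}

\subsection{The optimal solutions}

Identity \eqref{E-xt} concerns a fixed level $t$. It says nothing about the random level $t=\theta$, at which the corresponding ordinary matrix is singular. To describe the optimal solutions, we sum over the possible sets of active constraints, as is customary in the distribution problem \cite{Prekopa}.

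\begin{lemma}\label{L-density}
Let $\xi_{e}$ be finitely many independent exponential variables, and let $\mu_{e}(\bm{y})=\omega_{e}\exp(\bm{m}_{e}^{T}\bm{y})$, where $\omega_{e}>0$ and $\bm{y}\in\mathbb{R}^{d}$. Call $\bm{y}$ admissible if $\mu_{e}(\bm{y})\leq\xi_{e}$ for all $e$, and call $e$ tight at $\bm{y}$ if $\mu_{e}(\bm{y})=\xi_{e}$. Then:
\begin{enumerate}
\item Almost surely, at every $\bm{y}$, the vectors $\bm{m}_{e}$ with tight indices are linearly independent.
\item Let $T$ be a set of $d$ indices with $\Delta_{T}=|\det(\bm{m}_{e})_{e\in T}|\neq0$, and let $\bm{y}_{T}$ be the point at which all of them are tight. On the event that $\bm{y}_{T}$ is admissible, it has the density
\begin{equation}\label{E-density}
\Delta_{T}\prod_{e\in T}\mu_{e}(\bm{y})\exp\Bigl(-\sum_{e}\mu_{e}(\bm{y})\Bigr).
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
A linear dependence among tight indices imposes a nontrivial linear equation on the variables $\ln\xi_{e}$. This has probability zero for each of the finitely many dependent sets.

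Given $\xi_{e}$ for $e\in T$, the point $\bm{y}_{T}$ is admissible with probability $\exp(-\sum_{e\notin T}\mu_{e}(\bm{y}_{T}))$. The substitution $\xi_{e}=\mu_{e}(\bm{y})$, $e\in T$, has the Jacobian $\Delta_{T}\prod_{e\in T}\mu_{e}(\bm{y})$, which gives \eqref{E-density}.
\end{proof}

Here and below, a density on an event is not normalised: it integrates to the probability of the event.

We form a network on the nodes $0,1,\ldots,n$. It has an $A$-arc from $i$ to $j$ for each $p_{ij}>0$, a $C$-arc from $i$ to $j$ for each $q_{ij}>0$, and an arc from $i$ to $0$ for each $r_{i}>0$. For these three kinds of arc, put
$$
\mu_{e}=t^{-1}p_{ij}x_{j}/x_{i},
\qquad
\mu_{e}=q_{ij}x_{j}/x_{i},
\qquad
\mu_{e}=r_{i}/x_{i},
$$
respectively. Let $\xi_{e}$ be the exponential variable in the corresponding entry of the data. Then \eqref{I-t} says that $\mu_{e}\leq\xi_{e}$ for all $e$, and Lemma~\ref{L-density} applies in logarithmic coordinates.

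For a cycle $\gamma$, let $\ell(\gamma)$ be its length and $k(\gamma)$ the number of its $A$-arcs. Its weight at level $t$ is $\prod_{e\in\gamma}\mu_{e}/\xi_{e}$, which is independent of $\bm{x}$ and proportional to $t^{-k(\gamma)}$. We call $\gamma$ critical if its weight at level $\theta$ is one. We use three consequences of Lemma~\ref{L-K}:
\begin{itemize}
\item If $\theta<\infty$ and some cycle has an $A$-arc, then $\theta>0$, and some cycle with an $A$-arc is critical.
\item All arcs of a critical cycle are tight at every admissible point with $t=\theta$.
\item If a cycle with an $A$-arc is tight at an admissible point, then $t=\theta$ there.
\end{itemize}

We first consider the tropical eigenvector, whose sufficiently large multiples are optimal schedules.

\begin{theorem}\label{T-eigen}
Suppose that $\bm{P}\neq\bm{0}$ and that $\bm{P}+\bm{Q}$ is irreducible. Almost surely on the events $\theta<\infty$ and $\widehat\theta<\infty$, respectively, the equations
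$$
(\theta^{-1}\bm{A}\oplus\bm{C})\otimes\bm{v}=\bm{v},
\qquad
(\widehat\theta^{-1}\bm{P}+\bm{Q})\widehat{\bm{v}}=\bm{E}\widehat{\bm{v}}
$$
have unique regular solutions with $v_{1}=\widehat v_{1}=1$. On these events, $(\theta,\bm{v})$ and $(\widehat\theta,\widehat{\bm{v}})$ have the same law.
\end{theorem}
\begin{proof}
Delete node $0$, which does not affect $\theta$. Put $x_{1}=1$, and use the coordinates $\bm{y}=(\ln t,\ln x_{2},\ldots,\ln x_{n})$. Call a set of arcs a selection if it has exactly one arc leaving each node.

For a selection $T$, let $\bm{K}$ be its adjacency matrix, and let $\kappa_{i}$ be $1$ if its arc leaving $i$ is an $A$-arc and $0$ otherwise. The matrix with rows $-\bm{m}_{e}^{T}$, ordered by the initial nodes of the arcs, is $\bm{I}-\bm{K}$ with the first column replaced by $(\kappa_{i})$. Since the rows of $\bm{I}-\bm{K}$ sum to zero, all cofactors of its row $i$ are equal. Their common value is the principal minor without $i$, which is $1$ if $T$ leads from every node to $i$, and $0$ otherwise. Expansion along the first column gives
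\begin{equation}\label{E-sign}
\det(-\bm{m}_{e}^{T})_{e\in T}=
\begin{cases}
k(\gamma),&\text{if $T$ has a single cycle $\gamma$},\\
0,&\text{otherwise}.
\end{cases}
\end{equation}
In particular, none of these determinants is negative.

By irreducibility, some cycle has an $A$-arc. If $\theta<\infty$, an eigenvector $\bm{v}$ therefore exists. At $(\theta,\bm{v})$, a tight arc leaves every node. By Lemma~\ref{L-density}, the tight arcs almost surely form a selection $T$ with $\Delta_{T}\neq0$. Hence there is only one critical cycle, and $\bm{v}$ is unique. Conversely, if $T$ is a selection with $\Delta_{T}\neq0$ and $\bm{y}_{T}$ is admissible, then $\bm{y}_{T}$ represents $(\theta,\bm{v})$. The density of this pair is thus the sum of \eqref{E-density} over all selections.

Let $H_{i}(\bm{y})=\{\bm{W}_{t}\bm{x}\}_{i}/x_{i}$ be the sum of $\mu_{e}$ over the arcs leaving $i$. Its gradient is the sum of $\mu_{e}\bm{m}_{e}$ over these arcs. By \eqref{E-sign} and the multilinearity of the determinant, the density equals
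\begin{equation}\label{E-Jacobian}
\bigl|\det(\partial\bm{H}/\partial\bm{y})\bigr|\exp(-H_{1}-\cdots-H_{n}).
\end{equation}
The Jacobian is nonzero, since a cycle with an $A$-arc extends to a selection with no other cycle.

The equations $H_{i}(\bm{y})=E_{i}$ say that $\bm{x}$ is the Perron vector of the irreducible matrix $\bm{E}^{-1}\bm{W}_{t}$, and that its Perron root is one. As $t$ runs over $(0,\infty)$, this root decreases strictly and continuously from $\infty$ to $\rho(\bm{E}^{-1}\bm{Q})$. The equations are therefore solvable exactly when $\widehat\theta<\infty$, and their only solution is $(\widehat\theta,\widehat{\bm{v}})$. By a change of variables, this pair also has the density \eqref{E-Jacobian}.
\end{proof}

For $\bm{Q}=\bm{0}$, the theorem says that the tropical eigenvalue and eigenvector of $\bm{A}$ are jointly distributed as the Perron root and vector of $\bm{E}^{-1}\bm{P}$.

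We turn to the earliest optimal schedule. With node $0$ restored, put
$$
H_{i}=\{\bm{W}_{t}\bm{x}+\bm{r}\}_{i}/x_{i},
\qquad
\bm{L}=\diag(\bm{H})-\diag(\bm{x})^{-1}\bm{W}_{t}\diag(\bm{x}).
$$
For a cycle $\gamma$, let $\bm{L}_{\gamma}$ be obtained from $\bm{L}$ by summing the rows indexed by the nodes of $\gamma$ into one row, and then doing the same with the columns.

\begin{theorem}\label{T-minimal}
Suppose that $\bm{r}$ is regular and that some cycle has an $A$-arc. Almost surely on the event $\theta<\infty$, there is exactly one critical cycle $\gamma$, and the logarithms of the optimal solutions form a polyhedron of dimension $n-\ell(\gamma)+1$. On the event that the critical cycle is $\gamma$, the pair $(\ln\theta,\ln\bm{x}(\theta))$ has, at $(\ln t,\ln\bm{x})$, the density
\begin{equation}\label{E-minimal}
k(\gamma)\Bigl(\prod_{e\in\gamma}\mu_{e}\Bigr)\det(\bm{L}_{\gamma})\exp(-H_{1}-\cdots-H_{n}).
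\end{equation}
\end{theorem}
\begin{proof}
Apply Lemma~\ref{L-density} with $\bm{y}=(\ln t,\ln x_{1},\ldots,\ln x_{n})$, and take a critical cycle $\gamma$ with $k(\gamma)\geq1$.

At $(\theta,\bm{x}(\theta))$, every node has a path of tight arcs to $0$. Otherwise, no tight arc would leave the set of nodes without such a path. We could then multiply the components in this set by a common factor slightly below one, contrary to the minimality of $\bm{x}(\theta)$.

Hence the network with $\gamma$ contracted to one node has a spanning tree $\tau$ of tight arcs directed towards $0$. The set $T=\gamma\cup\tau$ has $n+1$ arcs, and so almost surely contains all tight arcs. Its only cycle is $\gamma$, which proves uniqueness.

Near $\bm{x}(\theta)$, the optimal solutions are defined by the arcs of $T$ alone. The arcs of $\gamma$ fix the ratios of the components on $\gamma$. The arcs of $\tau$ give linearly independent inequalities in the remaining $n-\ell(\gamma)+1$ logarithmic coordinates. This gives the dimension.

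Conversely, let $T=\gamma\cup\tau$ be any set of the above form. The sum of $\bm{m}_{e}$ over $\gamma$ is $(-k(\gamma),0,\ldots,0)^{T}$. Deleting one arc of $\gamma$ from $T$ leaves a spanning tree, whose incidence matrix without node $0$ has determinant $\pm1$. Therefore, $\Delta_{T}=k(\gamma)$. If $\bm{y}_{T}$ is admissible, then $t=\theta$. Each $x_{i}$ is then the product of the entries of $\theta^{-1}\bm{A}$, $\bm{C}$ and $\bm{g}$ along a tight path from $i$ to $0$. This product bounds component $i$ of every optimal solution from below, and so $\bm{x}=\bm{x}(\theta)$.

It remains to sum \eqref{E-density} over $\tau$. The matrix $\bm{L}_{\gamma}$ is the Laplacian of the contracted network with weights $\mu_{e}$, with the row and column of node $0$ deleted. By the directed matrix-tree theorem \cite{Chaiken}, $\sum_{\tau}\prod_{e\in\tau}\mu_{e}=\det\bm{L}_{\gamma}$.
\end{proof}

\subsection{Two-sided constraints}

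We now add to \eqref{P-main} the constraint
\begin{equation}\label{I-two}
\bm{B}\otimes\bm{x}\leq\bm{D}\otimes\bm{x},
\end{equation}
which takes the problem outside the scope of Lemma~\ref{L-K}. Let $\bm{B}$ and $\bm{D}$ be Fr\'echet matrices of size $m\times n$, independent of each other and of the remaining data. Denote their scales by $\bm{M}$ and $\bm{N}$, and assume that $\bm{N}$ has no zero row. Let $E_{1}^{\prime},\ldots,E_{m}^{\prime}$ be further independent exponential variables.

\begin{theorem}\label{T-two}
The infimum in problem \eqref{P-main} with the additional constraint \eqref{I-two} has the same law as the infimum of those $t>0$ for which some regular $\bm{x}$ satisfies
\begin{equation}\label{I-smooth}
x_{j}\left(\sum_{i=1}^{n}\frac{\{\bm{W}_{t}\}_{ij}}{x_{i}}+\sum_{k=1}^{m}\frac{E_{k}^{\prime}M_{kj}}{\{\bm{N}\bm{x}\}_{k}}\right)\leq E_{j},
\qquad j=1,\ldots,n.
\end{equation}
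\end{theorem}
\begin{proof}
The bound $\bm{x}\geq\bm{g}$ can be met by scaling, and so we drop it. Constraint \eqref{I-two} holds exactly when $\bm{B}\otimes\bm{x}\leq\bm{z}\leq\bm{D}\otimes\bm{x}$ for some regular $\bm{z}$. The conditions at level $t$ can then be written as
\begin{gather*}
\max_{i}(t^{-1}a_{ij}\oplus c_{ij})x_{i}^{-1}\oplus\max_{k}b_{kj}z_{k}^{-1}\leq x_{j}^{-1},
\qquad j=1,\ldots,n,\\
\min_{j:\,N_{kj}>0}d_{kj}^{-1}x_{j}^{-1}\leq z_{k}^{-1},
\qquad k=1,\ldots,m.
\end{gather*}
In the reciprocal variables, these inequalities have the form \eqref{I-f}. They are independent, because the first group uses distinct columns of $\bm{A}$, $\bm{C}$ and $\bm{B}$, and the second uses distinct rows of $\bm{D}$. At a fixed point, they hold with probabilities
$$
\exp\Bigl(-x_{j}\sum_{i}\frac{\{\bm{W}_{t}\}_{ij}}{x_{i}}-x_{j}\sum_{k}\frac{M_{kj}}{z_{k}}\Bigr),
\qquad
1-\exp\Bigl(-\frac{\{\bm{N}\bm{x}\}_{k}}{z_{k}}\Bigr).
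$$

Apply Theorem~\ref{T-replace} with the uniform variables $e^{-E_{j}}$ and $1-e^{-E_{k}^{\prime}}$. The second group becomes $z_{k}\leq\{\bm{N}\bm{x}\}_{k}/E_{k}^{\prime}$. Substituting the largest such $\bm{z}$ into the first group gives \eqref{I-smooth}. For every $t$, the two systems are thus solvable with the same probability. The distribution functions of the two infima consequently agree at their common points of continuity, and hence everywhere.
\end{proof}

\subsection{Particular cases}

We write
$$
\Sigma=\sum_{j=1}^{n}E_{j}^{-1},
\qquad
\Gamma=\sum_{j=1}^{n}E_{j},
\qquad
\Gamma^{\prime}=\sum_{k=1}^{m}E_{k}^{\prime}.
$$
First, let the entries of each matrix be identically distributed.

\begin{corollary}
Let $\bm{P}=p\bm{J}$, $\bm{Q}=q\bm{J}$, $\bm{M}=b\bm{J}$ and $\bm{N}=\bm{J}$, where $p>0$ and $q,b\geq0$. The infimum in \eqref{P-main} with the additional constraint \eqref{I-two} is distributed as
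$$
\frac{p\Sigma}{1-q\Sigma-b\Gamma^{\prime}/\Gamma},
$$
which is read as $\infty$ if the denominator is not positive.
\end{corollary}
\begin{proof}
System \eqref{I-smooth} has the form $x_{j}\Phi(\bm{x})\leq E_{j}$, where
$$
\Phi(\bm{x})=(p/t+q)\sum_{i}x_{i}^{-1}+b\Gamma^{\prime}\Big/\sum_{i}x_{i}.
$$
Any solution can be scaled so that $\Phi(\bm{x})=1$. Then $x_{j}\leq E_{j}$, and hence $\Phi(E_{1},\ldots,E_{n})\leq1$. Conversely, the last inequality makes $x_{j}=E_{j}$ a solution. It remains to solve this inequality for $t$.
\end{proof}

The case $b=0$ is problem \eqref{P-main}. If also $q=0$, we find that the tropical spectral radius of $\bm{A}$ has the law of its ordinary trace.

Next, consider the two-sided constraint alone. The logarithm of the least $\nu$ for which $\bm{B}\otimes\bm{x}\leq\nu\bm{D}\otimes\bm{x}$ has a regular solution is, up to sign, the value of a mean payoff game on a complete bipartite graph, provided that all entries are positive \cite{Akian}.

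\begin{corollary}
Let $\bm{B}$ and $\bm{D}$ have the same scale matrix $\bm{N}$, with arbitrary positive entries. For every $\nu>0$, the inequality $\bm{B}\otimes\bm{x}\leq\nu\bm{D}\otimes\bm{x}$ has a regular solution with probability
$$
\Pr(\Gamma^{\prime}/\Gamma\leq\nu)
=
\frac{1}{(1+\nu)^{m+n-1}}\sum_{k=m}^{m+n-1}\binom{m+n-1}{k}\nu^{k}.
$$
In particular, the law of the value of the game does not depend on $\bm{N}$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{T-two} with $\bm{P}=\bm{Q}=\bm{0}$ and $\bm{M}=\nu^{-1}\bm{N}$. System \eqref{I-smooth} becomes
$$
\sum_{k=1}^{m}\frac{E_{k}^{\prime}N_{kj}x_{j}}{\{\bm{N}\bm{x}\}_{k}}\leq\nu E_{j},
\qquad j=1,\ldots,n.
$$
Summation over $j$ shows that $\Gamma^{\prime}\leq\nu\Gamma$ is necessary.

By Sinkhorn's theorem \cite{Sinkhorn}, the rows and columns of a positive matrix can be scaled to have any prescribed positive sums with equal totals. Scale $\bm{N}$ to the row sums $E_{k}^{\prime}$ and the column sums $E_{j}\Gamma^{\prime}/\Gamma$, and let $x_{j}$ be the column factors. The row factors are then $E_{k}^{\prime}/\{\bm{N}\bm{x}\}_{k}$, and the left side above equals $E_{j}\Gamma^{\prime}/\Gamma$. Hence the condition is also sufficient. The explicit formula follows because $\Gamma^{\prime}/(\Gamma+\Gamma^{\prime})$ has the beta law with parameters $m$ and $n$.
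\end{proof}

For $\nu=1$, this is the probability that appears in Cover's theorem on ordinary matrix games \cite{Cover}.

Finally, we find how far the requirement of optimal flow time postpones the activities in a large project.

\begin{corollary}\label{C-delay}
Let $\bm{P}=p\bm{J}$, $\bm{Q}=q\bm{J}$ and $\bm{r}=\bm{1}$ in problem \eqref{P-main}, where $p>0$ and $q\geq0$ may depend on $n$. Suppose that $\Pr(\theta<\infty)\to1$ as $n\to\infty$. Then, for every fixed $d$,
$$
\frac{1}{\ln n}\bigl(x_{1}(\theta),\ldots,x_{d}(\theta)\bigr)
\longrightarrow
\frac{\eta}{\zeta}\bigl(E_{1}^{-1},\ldots,E_{d}^{-1}\bigr)
$$
in law, where $\eta,\zeta,E_{1},\ldots,E_{d}$ are independent exponential variables.
\end{corollary}
\begin{proof}
In \eqref{E-minimal}, we pass to the variables $s=p/t+q$ and $u_{i}=1/H_{i}$, and write $\sigma=u_{1}+\cdots+u_{n}$. They range over $\bm{u}>\bm{0}$ and $q<s<1/\sigma$, and
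$$
\bm{x}=\frac{\bm{u}}{1-s\sigma},
\qquad
\frac{\partial\ln\bm{u}}{\partial\ln\bm{x}}=\bm{I}-s\bm{1}\bm{u}^{T},
\qquad
\bm{L}=\diag(\bm{H})(\bm{I}-s\bm{1}\bm{u}^{T}).
$$
Let $V$ be the node set of $\gamma$, and $\ell=|V|$. The matrix $\bm{L}_{\gamma}$ has the same form as $\bm{L}$, with the components of $\bm{H}$ and $\bm{u}$ summed over $V$. Hence
$$
\det\bm{L}_{\gamma}=(1-s\sigma)\Bigl(\sum_{i\in V}H_{i}\Bigr)\prod_{j\notin V}H_{j},
$$
and the factor $1-s\sigma$ cancels the Jacobian.

The sum of $k(\gamma)\prod_{e\in\gamma}\mu_{e}$ over the cycles on $V$ is $\ell!\,(p/t)s^{\ell-1}$, and $|ds|=(p/t)\,d\ln t$. The triple $(V,s,\bm{u})$ therefore has the density
\begin{equation}\label{E-mean}
\ell!\,s^{\ell-1}\Bigl(\sum_{i\in V}\prod_{j\in V\setminus\{i\}}u_{j}\Bigr)\prod_{j=1}^{n}f(u_{j}),
\qquad q<s<1/\sigma,
\end{equation}
with respect to $ds\,d\bm{u}$, where $f(u)=u^{-2}e^{-1/u}$ is the density of $E_{1}^{-1}$. This is the restriction of the law for $q=0$ to an event whose probability tends to one. We may thus assume that $q=0$.

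Given $V$ and $\bm{u}$, the variable $\beta=s\sigma$ has the density $\ell\beta^{\ell-1}$ on $(0,1)$. Consequently,
\begin{equation}\label{E-repr}
\bm{x}(\theta)=\frac{\bm{u}}{1-e^{-\zeta/\ell}},
\end{equation}
where $\zeta$ is exponential and independent of $(V,\bm{u})$.

Integration over $s$ turns the factor $\ell!\,s^{\ell-1}$ in \eqref{E-mean} into
$$
(\ell-1)!\,\sigma^{-\ell}=\int_{0}^{\infty}z^{\ell-1}e^{-z\sigma}\,dz.
$$
We can thus introduce random variables $z>0$ and $i\in V$ such that $(z,i,V,\bm{u})$ has the density
$$
\prod_{j\in V\setminus\{i\}}(zu_{j})\prod_{j=1}^{n}e^{-zu_{j}}f(u_{j}).
$$
Put $\phi(z)=\int_{0}^{\infty}e^{-zu}f(u)\,du$ and $\psi(z)=\int_{0}^{\infty}zue^{-zu}f(u)\,du$. Then $z$ has the density $n\phi(\phi+\psi)^{n-1}$. Given $z$ and $i$, the variable $\ell-1$ is binomial with parameters $n-1$ and $\psi/(\phi+\psi)$. Under the same condition, the $u_{j}$ are independent, with densities proportional to $(1+zu)e^{-zu}f(u)$ for $j\neq i$, and to $e^{-zu}f(u)$ for $j=i$.

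The substitution $u\mapsto1/(zu)$ gives
$$
(\phi+\psi)^{\prime}(z)=-z\int_{0}^{\infty}e^{-zu-1/u}\,du=-\phi(z).
$$
The tail function of $z$ is therefore $(\phi+\psi)^{n}$, and $\phi(z)+\psi(z)=1-z+o(z)$ as $z\to0$. It follows that $nz$ converges in law to an exponential variable $\eta$.

Since $\psi(z)=z\int_{0}^{\infty}u^{-1}e^{-zu-1/u}\,du\sim z\ln(1/z)$, Chebyshev's inequality for the binomial law shows that $\ell/\ln n-nz\to0$ in probability. As $z\to0$, the conditional laws of $u_{1},\ldots,u_{d}$ tend in total variation to the law with density $f$. Hence $(\ell/\ln n,u_{1},\ldots,u_{d})$ converges in law to $(\eta,E_{1}^{-1},\ldots,E_{d}^{-1})$, and \eqref{E-repr} gives the result.
\end{proof}

In ordinary time units, each activity thus starts, in the limit, at $\ln\ln n$ plus a Gumbel variable of its own and a logistic variable $\ln(\eta/\zeta)$ shared by all activities.

\subsection{Illustrative examples}

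Let $n=2$, and write $\bm{W}_{t}=(w_{ij})$. The matrices may be reducible or irreducible. By \eqref{E-Frechet}, the matrix $t^{-1}\bm{A}\oplus\bm{C}$ has independent entries $w_{ij}/\xi_{ij}$, and so $\theta\leq t$ means that
$$
\xi_{11}\geq w_{11},
\qquad
\xi_{22}\geq w_{22},
\qquad
\xi_{12}\xi_{21}\geq w_{12}w_{21}.
$$
The condition $\rho(\bm{E}^{-1}\bm{W}_{t})<1$ in \eqref{E-cdf} reads
$$
E_{1}>w_{11},
\qquad
E_{2}>w_{22},
\qquad
(E_{1}-w_{11})(E_{2}-w_{22})>w_{12}w_{21}.
$$
Since the exponential law is memoryless, both events have the probability
$$
e^{-w_{11}-w_{22}}\int_{0}^{\infty}e^{-u-w_{12}w_{21}/u}\,du,
$$
in agreement with Theorem~\ref{T-main}. This direct check relies on the fact that the three cycles have no common arcs, which fails for a full matrix of order $n\geq3$.

In the two examples of \cite{Krivulin}, the solution sets in $\mathbb{R}_{\max,+}^{2}$ are a half-line and a half-strip. By Theorem~\ref{T-minimal}, these shapes correspond to $\ell=2$ and $\ell=1$. Take $\bm{P}=\bm{J}$, $\bm{Q}=\bm{0}$ and $\bm{r}=\bm{1}$. Integrating \eqref{E-mean} over $s$ and summing over $V$ gives $\sigma^{-1}f(u_{1})f(u_{2})$ for $\ell=2$, and twice as much for $\ell=1$. The solution set is therefore a half-line with probability $1/3$ and a half-strip with probability $2/3$.

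\section{Conclusions}

We have solved the distribution problem for the constrained tropical optimisation problem of \cite{Krivulin}. For independent rows, the minimum has the law of the value of a chance-constrained problem with uniform confidence levels. For Fr\'echet data, the minimum, the tropical eigenvector and the least solution at a fixed level have the laws of a Perron root, a Perron vector and the solution to an ordinary linear system. The earliest optimal schedule has an explicit density. The same replacement argument covers two-sided constraints.

Two restrictions remain. The reduction to linear algebra uses a common dispersion of the Gumbel lags, and identity \eqref{E-xt} concerns one level at a time. It would be of interest to describe the whole process $t\mapsto\bm{x}(t)$, and to find the law of the earliest optimal schedule under two-sided constraints.

\end{document}
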